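\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\MMS}{\mathrm{MMS}}

\title{Non-Existence of MMS Allocations with Three Types of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maximin share (MMS) allocations of indivisible items need not exist, even when utilities are additive. They do exist when there are few items, and also when there are only two {\em types} of goods or two types of chores, in any quantities. We show that the latter guarantee does not extend to three types. For every $n \geq 8$, we construct an additive instance with $n$ agents and three types of goods that has no MMS allocation, and likewise for chores. Only four different item utilities occur in each of these instances. With four types, we obtain counterexamples for every $n \geq 3$. With six types whose quantities are written in binary, deciding whether an MMS allocation exists is NP-complete. In the other direction, we prove that an additive mixed manna instance has an MMS allocation if every agent uses at most two non-zero item utilities and no agent uses zero together with two positive ones. Hence, for every $n \geq 8$, two is the largest number of types that guarantees an MMS allocation, for goods, chores and mixed manna alike. The case of three types and $3 \leq n \leq 7$ remains open.
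\end{abstract}

\section{Introduction}

The items in an allocation problem often come in many identical copies. A hospital assigns day, evening and night shifts, and a food bank distributes crates of a few products. Such an instance may have hundreds of items, yet each agent's preferences are described by a handful of numbers. One might hope that this allows stronger fairness guarantees than are possible in general.

We study this question for the {\em maximin share} (MMS) of Budish \cite{budish}, under additive utilities. The MMS guarantee of an agent is the highest utility it can secure by splitting the $m$ items into $n$ bundles, one per agent, and keeping the worst. An MMS allocation gives every agent at least this much. Such allocations always exist for two agents \cite{BL}, but not for three or more \cite{KPW,ARSW}, so it is natural to ask which restrictions on the items guarantee them.

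One restriction is on the number of items. Feige, Sapir and Tauber \cite{FST} proved that $m \leq n+5$ suffices for goods. Hsu \cite{hsu} asked whether this guarantee depends on the signs of the utilities. He proved it for chores, and for mixed manna when $n \leq 3$ or some agent has a non-negative MMS guarantee. However, counting items cannot take us much further, because counterexamples with $n + O(\log n)$ goods exist \cite{EG}.

Counting {\em types} of items places no limit on the size of the instance. For two types, existence was shown by Chen, Wong and Zhang \cite{CWZ} for goods, for chores, and for one common good and one common chore. The first two cases also follow from a more general result.

\begin{proposition}[Zhang \cite{zhang}]\label{prop:zhang}
Suppose that all items are goods or all items are chores, and that each agent assigns at most two different utilities to the items. Then an MMS allocation exists.
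\end{proposition}

Chen, Wong and Zhang note that their method does not readily extend beyond two types. Similarly, the survey of Amanatidis et al.\ \cite[Open Problem 6]{survey} asks whether MMS allocations are guaranteed when there are few, but more than two, possible item utilities. There is reason to expect so. When there are many copies of each item, a partition can usually be rebalanced in many ways, and a counterexample must block all of them. We show that this can be done with only three types.

As in \cite{KPW,FST}, our agents have utility functions that are small perturbations of a common weight function. We choose the total weight to be one unit away from a multiple of $n$. This forces $n-1$ bundles to have the same weight, and makes the last bundle satisfactory to everyone. The obstruction comes from that last bundle. In the three-type example, a compromise between the agents' preferred partitions would leave it with a positive weight of large items that is less than the weight of any one large item.

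\subsection{Our Contribution}

Two items have the same {\em type} if every agent is indifferent between them. In a {\em goods instance} all item utilities are positive, and in a {\em chores instance} all are negative. In a {\em mixed manna instance} they are arbitrary. Our main result is as follows.

\begin{theorem}\label{thm:main}
Suppose that one of the following conditions holds.
\begin{enumerate}
\item $n \geq 8$ and $d \geq 3$.
\item $n \geq 3$ and $d \geq 4$.
\end{enumerate}
Then there are a goods instance and a chores instance, each with $n$ agents and at most $d$ types of items, that admit no MMS allocation.
\end{theorem}

The three-type instances have only two different utility functions, and these agree on two of the three types. Thus each agent uses three item utilities, and the whole instance uses four. Consequently, ``two'' cannot be replaced by ``three'' in Proposition \ref{prop:zhang}, and a common set of four possible utilities does not guarantee an MMS allocation. Adding one type of chore to the goods instance rules out every positive approximation factor (Corollary \ref{cor:approx}).

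With slightly more types, the instances that admit an MMS allocation are also hard to recognize.

\begin{theorem}\label{thm:np}
Given $n$ agents and six types of items, with integer utilities and numbers of copies written in binary, it is NP-complete to decide whether an MMS allocation exists. This holds both for goods instances and for chores instances.
\end{theorem}

Finally, we extend the existence statement of Proposition \ref{prop:zhang} to arbitrary signs and to some agents with three item utilities.

\begin{theorem}\label{thm:exist}
Let $I$ be a mixed manna instance in which each agent has at most two different non-zero item utilities. Suppose that no agent has both two different positive item utilities and an item of utility zero. Then $I$ admits an MMS allocation.
\end{theorem}

Theorem \ref{thm:exist} covers every instance with two types, including those in which the agents disagree about signs. It also covers utilities in $\{-a_i, 0, b_i\}$ with $a_i, b_i > 0$. Theorems \ref{thm:main} and \ref{thm:exist}, together with the two-agent case, determine whether $n$ agents and $d$ types guarantee an MMS allocation for every pair $(n,d)$ except the five with $d=3$ and $3 \leq n \leq 7$. For each settled pair, the answer is the same for goods, chores and mixed manna.

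\subsection{Related Work}

\textbf{Limited number of items.} Hummel \cite{hummel} showed that $n+c$ goods or chores admit an MMS allocation once $n$ is large in terms of $c$. The results of Feige \cite{feige26} and of Ezra and Garbuz \cite{EG} place the threshold for additive goods at $n + \Theta(\log n)$.

\textbf{Restricted utility functions.} Before Proposition \ref{prop:zhang}, existence was known for utilities in $\{0,1,2\}$ \cite{AMNS} and for two utilities common to all agents \cite{feige22}. It also holds for weakly lexicographic utilities \cite{EPS} and for factored chores \cite{GHS}. Aziz \cite{aziz} gave a counterexample with four types of goods for the pairwise maximin share, which is a different fairness notion. We know of no earlier counterexample for MMS with three types.

\textbf{Complexity.} With no bound on the number of types, deciding the existence of an MMS allocation is $\Delta_2^P$-complete \cite{GS}. With a constant number of types in binary quantities, it is NP-hard to minimize makespan on related or unrelated machines \cite{KZ} and to maximize egalitarian welfare \cite{NE}. In those problems, the reduction is free to choose the target that the agents must meet. In Theorem \ref{thm:np}, each target must be the agent's own MMS guarantee.

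\subsection{Organization}

Section \ref{sec:pre} gives the definitions and the framework shared by our constructions. Section \ref{sec:non} proves Theorems \ref{thm:main} and \ref{thm:np}, and Section \ref{sec:exist} proves Theorem \ref{thm:exist}. Section \ref{sec:disc} lists what remains open. Appendix \ref{app} writes out the eight-agent example.

\section{Preliminaries}\label{sec:pre}

\subsection{The Model}

An {\em instance} $I$ consists of agents $[n] = \{1, \dots, n\}$, a finite set $\mathcal{M}$ of items, and a real utility $u_i(o)$ for each agent $i$ and item $o$. A {\em bundle} is a set $B \subseteq \mathcal{M}$, and $u_i(B) = \sum_{o \in B} u_i(o)$. An {\em allocation} $\pi = (\pi_1, \dots, \pi_n)$ is a partition of $\mathcal{M}$ into $n$ possibly empty bundles.

When there are $d$ types, we write $x = (x_1, \dots, x_d)$ for the numbers of copies. We then identify a bundle with an integer vector $y$ such that $0 \leq y \leq x$, an allocation with $n$ such vectors that sum to $x$, and $u_i$ with a vector in $\mathbb{R}^d$.

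\subsection{Maximin Share Allocations}

The {\em MMS guarantee} of agent $i$ is
\[
u_i^{\MMS}(I) = \max_{\pi} \min_{j \in [n]} u_i(\pi_j),
\]
where $\pi$ ranges over all allocations. An allocation attaining this maximum is an {\em MMS partition} of agent $i$. A bundle {\em satisfies} agent $i$ if its utility to $i$ is at least $u_i^{\MMS}(I)$. An allocation $\pi$ is an {\em MMS allocation} if $\pi_i$ satisfies $i$ for every $i$.

\subsection{Packings}

Throughout this section and the next, let $k = n-1$, and fix a sign $\sigma \in \{+1,-1\}$. Each of our constructions specifies positive integer vectors $x$ and $w$ and a positive integer $t$ such that
\begin{equation}\label{eq:total}
w \cdot x = nt + \sigma,
\end{equation}
together with a vector $\delta_i \in \mathbb{Z}^d$ for each agent $i$. We call $w \cdot y$ the {\em weight} of the bundle $y$. Let $\Delta = \max_i \sum_j |\delta_{ij}| x_j$, choose any integer $K > 2\Delta$, and define the instance $I$ by
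\begin{equation}\label{eq:util}
u_i = \sigma K w + \delta_i .
\end{equation}
It is a goods instance if $\sigma = +1$ and a chores instance if $\sigma = -1$.

A bundle is {\em tight} if its weight is $t$. A {\em packing} is a list of $k$ tight bundles whose sum is at most $x$. Provided that a packing exists, we define
\[
\theta_i = \max_{\text{packings } (y^1, \dots, y^k)} \ \min_{j \in [k]} \ \delta_i \cdot y^j,
\]
and we say that agent $i$ {\em accepts} a tight bundle $y$ if $\delta_i \cdot y \geq \theta_i$. A packing is {\em assignable} if its bundles can be given to $k$ distinct agents, each of whom accepts the bundle it is given.

\begin{lemma}\label{lem:packing}
Suppose that a packing exists. Then $u_i^{\MMS}(I) = \sigma K t + \theta_i$ for each agent $i$, and $I$ admits an MMS allocation if and only if there is an assignable packing.
\end{lemma}

\begin{proof}
Define the {\em excess} of a bundle to be the integer $e(y) = \sigma(w \cdot y - t)$. Then
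\[
u_i(y) = \sigma K t + K e(y) + \delta_i \cdot y, \qquad |\delta_i \cdot y| \leq \Delta < K/2 .
\]
So of two bundles with different excesses, every agent strictly prefers the one with the larger excess.

By \eqref{eq:total}, the excesses in an allocation sum to $1$. Hence an allocation either contains a bundle of negative excess, or consists of a packing and one bundle of excess $1$. Conversely, every packing and its leftover items form an allocation of the second kind. It follows that every MMS partition is of the second kind and that its worst bundle is tight. This gives $u_i^{\MMS}(I) = \sigma K t + \theta_i$.

Therefore, a bundle of negative excess satisfies no agent, a bundle of excess $1$ satisfies every agent, and a tight bundle satisfies exactly the agents who accept it. The second claim follows.
\end{proof}

\section{Non-Existence of MMS Allocations}\label{sec:non}

Theorem \ref{thm:three} below proves the first part of Theorem \ref{thm:main}, and Theorems \ref{thm:four3} and \ref{thm:four} prove the second. We then adapt the last of these constructions to prove Theorem \ref{thm:np}.

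\subsection{$I$ contains three types and $n \geq 8$ agents}

The first two types are large and the third has weight $1$. Only three tight bundles $P$, $Q$ and $S$ can be accepted by anyone, and only two packings can be made from them. Each of these packings contains more copies of some bundle than there are agents who accept it.

\begin{theorem}\label{thm:three}
For every $n \geq 8$, there are a goods instance and a chores instance with $n$ agents and three types that admit no MMS allocation. In each, only four different item utilities occur.
\end{theorem}

\begin{proof}
Since $k \geq 7$, there is an integer $a$ coprime to $k$ with $3 \leq a < k/2$. Indeed, take $a = (k-1)/2$ if $k$ is odd, $a = k/2 - 1$ if $k \equiv 0 \pmod 4$, and $a = k/2 - 2$ if $k \equiv 2 \pmod 4$. Let $b = k - a$. As $b$ is coprime to $k$, there is an integer $q > k$ with $bq \equiv 1 \pmod k$. Define
\[
w = (k,\ q,\ 1), \qquad t = kq, \qquad x = (bq,\ ak,\ t + \sigma).
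\]
The items of the first two types have total weight $kbq + qak = kt$, so \eqref{eq:total} holds. Let
\[
\delta_1 = \delta_2 = (0,\ 0,\ -k), \qquad \delta_3 = \dots = \delta_n = (0,\ -2,\ -k).
\]
By \eqref{eq:util}, only four item utilities occur. Consider the tight bundles
\[
P = (0,\ k,\ 0), \qquad Q = (q,\ 0,\ 0), \qquad S = \Big(\frac{bq-1}{k},\ a,\ 1\Big).
\]
Since $aP + bQ = (bq, ak, 0) \leq x$, there is a packing with $a$ copies of $P$ and $b$ copies of $Q$. Since $kS = (bq-1, ak, k) \leq x$, there is a packing with $k$ copies of $S$. These two packings show that
\begin{equation}\label{eq:theta}
\theta_1, \theta_2 \geq 0, \qquad \theta_i \geq -2a - k > -2k \quad \text{for } i \geq 3 .
\end{equation}

Let $y$ be a tight bundle that some agent accepts. Since $\delta_i \cdot y \leq -k y_3$ for every $i$, \eqref{eq:theta} gives $y_3 \leq 1$. Multiplying the equation $k y_1 + q y_2 + y_3 = kq$ by $b$ and reducing modulo $k$ gives $y_2 \equiv -b y_3 \equiv a y_3 \pmod k$. Moreover, $0 \leq y_2 \leq k$. So $y \in \{P, Q\}$ if $y_3 = 0$, and $y = S$ if $y_3 = 1$. Agents $1$ and $2$ do not accept $S$, because $\delta_1 \cdot S = -k$. The other agents do not accept $P$, because $\delta_3 \cdot P = -2k$.

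Now suppose that there is an assignable packing. Let $j$ be the number of copies of $S$ in it, and let $z$ be the bundle of leftover items. Only the $k-1$ agents $3, \dots, n$ can accept $S$, so $j \leq k-1$. The packing has total weight $kt$ and contains $j$ items of type $3$. Its items of the first two types therefore have weight $kt - j$, which means that
\[
k z_1 + q z_2 = j .
\]
Since $j < k < q$, we must have $z_1 = z_2 = j = 0$. Thus the packing consists of copies of $P$ and $Q$, and it contains all $ak$ items of type $2$. It therefore contains $a \geq 3$ copies of $P$. But only agents $1$ and $2$ can accept $P$, a contradiction. By Lemma \ref{lem:packing}, $I$ admits no MMS allocation.
\end{proof}

Kulkarni, Mehta and Taki \cite{KMT} turned a counterexample for goods into an inapproximable mixed manna instance by adding chores that almost cancel the MMS guarantees. Their idea applies here at the cost of one more type.

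\begin{corollary}\label{cor:approx}
For every $n \geq 8$, there is an instance with $n$ agents, three types of goods and one type of chore in which every MMS guarantee is positive, but no allocation gives every agent positive utility.
\end{corollary}

\begin{proof}
Take the instance $I$ above with $\sigma = +1$ and $K > 2n(\Delta+1)$. Add $n$ copies of a chore with utility $\frac12 - u_i^{\MMS}(I)$ to agent $i$. Putting one chore in each bundle of an MMS partition of $I$ shows that the new guarantees are at least $\frac12$.

Suppose that some allocation gives every agent positive utility. If agent $i$ receives goods $y^i$ and $c_i$ chores, then
\begin{equation}\label{eq:approx}
K(w \cdot y^i - c_i t) + \delta_i \cdot y^i - c_i(\theta_i - \tfrac12) > 0 .
\end{equation}
The last two terms contribute less than $K$, so the integer $e_i = w \cdot y^i - c_i t$ is non-negative. By \eqref{eq:total}, $\sum_i e_i = 1$. If $c_i = 1$ for all $i$, then $(y^1, \dots, y^n)$ is an MMS allocation of $I$, since the utilities in $I$ are integers. This is impossible, so some agent $h$ has $c_h = 0$.

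The bundle $y^h$ is non-empty, so $e_h = 1$ and $y^h$ is a single item. Every other agent $i$ has $e_i = 0$, and then \eqref{eq:approx} and \eqref{eq:theta} give $-k y^i_3 \geq \delta_i \cdot y^i > -2k c_i$. Hence at most $1 + 2n = 2k+3$ items of type $3$ are allocated. There are $t + 1 > k^2$ of them, a contradiction.
\end{proof}

\subsection{$I$ contains four types and $n = 3$ agents}

Here we use two large types and two small ones. A congruence ensures that very few tight bundles contain few small items. Each agent can build a packing from these bundles, but no two agents can build one together.

\begin{theorem}\label{thm:four3}
There are a goods instance and a chores instance with three agents and four types that admit no MMS allocation.
\end{theorem}

\begin{proof}
Let $w = (41, 21, 4, 10)$ and $t = 450$. Let $x = (10, 23, 7, 43)$ if $\sigma = +1$, and $x = (10, 23, 9, 42)$ if $\sigma = -1$. Then $w \cdot x = 1350 + \sigma$, as required. The following table defines $\delta_i$ and gives a packing for each agent, with the resulting bound on $\theta_i$.
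\begin{center}
\begin{tabular}{cclc}
\toprule
$i$ & $\delta_i$ & packing & bound \\
\midrule
1 & $(0,0,-1,-5)$ & $(3,15,3,0),\ (7,7,4,0)$ & $\theta_1 \geq -4$ \\
2 & $(0,0,-1,-1)$ & $(5,11,1,1),\ (5,11,1,1)$ & $\theta_2 \geq -2$ \\
3 & $(0,0,-5,-1)$ & $(0,20,0,3),\ (10,0,0,4)$ & $\theta_3 \geq -4$ \\
\bottomrule
\end{tabular}
\end{center}
So agent $1$ accepts $y$ only if $y_3 \leq 4$ and $y_4 = 0$, agent $2$ only if $y_3 + y_4 \leq 2$, and agent $3$ only if $y_3 = 0$ and $y_4 \leq 4$.

A tight bundle has $y_1 \leq 10$, because $41 \cdot 11 > 450$. Reducing $w \cdot y = 450$ modulo $21$ gives $y_1 \equiv 4y_3 + 10y_4 - 9 \pmod{21}$. For $(y_3, y_4) = (0,0), (1,0), (2,0), (0,2)$, the residues are $12, 16, 20, 11$, so there is no such tight bundle. Each of the other six possibilities determines one tight bundle.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$(y_3, y_4)$ & $(0,3)$ & $(0,1)$ & $(3,0)$ & $(1,1)$ & $(4,0)$ & $(0,4)$ \\
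$(y_1, y_2)$ & $(0,20)$ & $(1,19)$ & $(3,15)$ & $(5,11)$ & $(7,7)$ & $(10,0)$ \\
accepted at most by & $3$ & $2, 3$ & $1$ & $2$ & $1$ & $3$ \\
\bottomrule
\end{tabular}
\end{center}
In a packing, the two vectors $(y_1, y_2)$ sum to at most $(10, 23)$. The only such sums from this table, allowing repetition, are
\[
(0,20) + (10,0), \qquad (3,15) + (7,7), \qquad (5,11) + (5,11).
\]
In each case, there is only one agent who can accept either bundle. So no packing is assignable, and Lemma \ref{lem:packing} completes the proof.
\end{proof}

\subsection{$I$ contains four types and $n \geq 4$ agents}\label{sec:four}

We describe this construction with two parameters, since we will use it again for Theorem \ref{thm:np}. Let $b$ and $c$ be positive integers such that $b < k$ and $b$ is coprime to $C = kc$. Let $a = k - b$ and
\[
w = (2C,\ 2C+1,\ C,\ b), \qquad t = C(2C+1).
\]
Choose $g$ with $C \leq g < 2C$ and $bg \equiv \sigma \pmod C$. Since $bg < 2C^2$, the number $f = (t + \sigma - bg)/C$ is a non-negative integer. Let
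\[
x = (bC,\ aC,\ b + f,\ g).
\]
Then $w \cdot x = kt + Cf + bg = nt + \sigma$, so \eqref{eq:total} holds.

Call the items of types $1$ and $2$ {\em large}. A tight bundle contains at most $C$ large items, because $2C(C+1) > t$. We call it {\em full} if it contains exactly $C$, and we call a packing {\em full} if all of its bundles are full. We write $v(y)$ for the number of items of type $4$ in $y$.

\begin{lemma}\label{lem:full}
The following statements hold.
\begin{enumerate}
\item Every full bundle is either $Q = (C, 0, 1, 0)$ or $S_v = (bv,\ C - bv,\ 0,\ v)$ for an integer $0 \leq v \leq C/b$.
\item The list of $b$ copies of $Q$ and $a$ copies of $S_0$ is a full packing. So is the list of $k$ copies of $S_c$.
\item Every full packing contains either $0$ or $C$ items of type $4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1): If $y_1 + y_2 = C$, then $w \cdot y = t$ is equivalent to $y_2 + C y_3 + b y_4 = C$. The solution with $y_3 = 1$ is $Q$, and those with $y_3 = 0$ are the $S_v$.

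(2): We have $bQ + aS_0 = (bC, aC, b, 0) \leq x$ and $kS_c = (bC, aC, 0, C) \leq x$.

(3): A full packing contains all $kC$ large items. Suppose that it has $\ell$ copies of $Q$ and $V$ items of type $4$. Counting the items of type $1$ gives $\ell C + bV = bC$. So $V \leq C$, and $C$ divides $V$ because it is coprime to $b$.
\end{proof}

We can make the agents accept only full bundles. Given integer vectors $\varepsilon_1, \dots, \varepsilon_n$, choose an integer $\Lambda > 2 \max_i \sum_j |\varepsilon_{ij}| x_j$ and define $\delta_i$ by
\[
\delta_i \cdot y = \Lambda \cdot (\text{number of large items in } y) + \varepsilon_i \cdot y .
\]
Then $\delta_i \cdot y$ is larger on every full bundle than on any tight bundle that is not full. Since full packings exist, $\theta_i = \Lambda C + \eta_i$, where
\[
\eta_i = \max_{\text{full packings } (y^1, \dots, y^k)} \ \min_{j \in [k]} \ \varepsilon_i \cdot y^j .
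\]
Consequently,
\begin{equation}\label{eq:accept}
\text{agent $i$ accepts a tight bundle $y$} \iff \text{$y$ is full and } \varepsilon_i \cdot y \geq \eta_i .
\end{equation}

\begin{theorem}\label{thm:four}
For every $n \geq 4$, there are a goods instance and a chores instance with $n$ agents and four types that admit no MMS allocation.
\end{theorem}

\begin{proof}
Take $c = 1$ and $b = k-1$, so that $C = k$. Since $k \geq 3$, Lemma \ref{lem:full}(1) shows that $v(y) \leq 1$ for every full bundle $y$. Let $\varepsilon_i \cdot y = -v(y)$ for $i \leq 2$, and $\varepsilon_i \cdot y = v(y)$ for $i \geq 3$. By Lemma \ref{lem:full}(2), $\eta_i \geq 0$ for $i \leq 2$ and $\eta_i \geq 1$ for $i \geq 3$.

Each of these two groups has at least two agents, so any $k$ agents include a member of each. By \eqref{eq:accept}, an assignable packing is therefore full, and it contains a bundle with $v(y) = 0$ and a bundle with $v(y) = 1$. Its number of items of type $4$ lies strictly between $0$ and $k = C$, contrary to Lemma \ref{lem:full}(3). The theorem follows from Lemma \ref{lem:packing}.
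\end{proof}

\subsection{$I$ contains six types}

In this subsection, we prove Theorem \ref{thm:np}. The second packing of Lemma \ref{lem:full}(2) will fix the MMS guarantees at values of our choice, while any MMS allocation will have to use the first. For membership in NP, we use the following result.

\begin{proposition}[Goemans and Rothvoss \cite{GR}]\label{prop:GR}
Fix a dimension $p$. Given a bounded rational polyhedron $R \subseteq \mathbb{R}^p$ by its inequalities and a vector $z \in \mathbb{Z}^p$, one can decide in polynomial time whether $z$ is a non-negative integer combination of points of $R \cap \mathbb{Z}^p$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Apply Proposition \ref{prop:GR} with $R = \{(y, 1) : 0 \leq y \leq x,\ u_i \cdot y \geq \tau\}$ and $z = (x, n)$. This decides whether $u_i^{\MMS}(I) \geq \tau$. By binary search, the MMS guarantees can be computed in polynomial time. An allocation is described by $n$ vectors, so the problem is in NP.

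For hardness, we reduce from \textsc{Partition}: given positive integers $z_1, \dots, z_r$ with sum $2W$, decide whether some of them sum to $W$. We may assume that $z_i \geq 2W/(r+1)$ for all $i$. To see this, take any list of $p$ positive integers with sum $Z$, add $Z$ to each, and append $p$ copies of $Z$. The new list has $r = 2p$ entries, each at least $Z$, and its sum is $(r+1)Z$. A sublist with sum $(p + \frac12)Z$ must have exactly $p$ entries, so one exists if and only if the original list has a sublist with sum $Z/2$.

Let $k = 2r+3$. After multiplying all the numbers by $2k$, we may also assume that $W$ is an integer divisible by $k$. Use the construction of Section \ref{sec:four} with
\[
b = r+2, \qquad a = r+1, \qquad c = bW + 1 .
\]
Note that $b$ is coprime to both $k = 2b-1$ and $c$. We {\em mark} $W$ items of type $1$ and $W$ items of type $2$, without changing their weights. This gives six types. We keep the names $Q$ and $S_v$ regardless of marks, so Lemma \ref{lem:full} and \eqref{eq:accept} still hold. Let $\rho(y)$ be the number of marked items in $y$. The $n = 2r+4$ agents are as follows.
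\begin{itemize}
\item There are $r$ {\em number agents} $i \in [r]$, with $\varepsilon_i \cdot y = (z_i - 2W/k)\, v(y) + c\, \rho(y)$.
\item There is one {\em guard}, with $\varepsilon_i \cdot y = v(y)$.
\item There are $r+3$ {\em fillers}, with $\varepsilon_i \cdot y = -v(y)$.
\end{itemize}
With the least permitted $\Lambda$ and $K$, the instance can be written down in polynomial time, for either sign $\sigma$.

By Lemma \ref{lem:full}(2), the fillers have $\eta_i = 0$ and the guard has $\eta_i \geq c > 0$. We claim that number agent $i$ has $\eta_i = c z_i$. The bundle $S_c$ has $bc$ items of type $1$ and $ac$ items of type $2$. So in the packing with $k$ copies of $S_c$, we can place $W/k$ marked items of each of these types in every bundle. Every bundle then has $\varepsilon_i \cdot y = c z_i$. Conversely, since $z_i - 2W/k > 0$, Lemma \ref{lem:full}(3) shows that the sum of $\varepsilon_i \cdot y$ over any full packing is at most
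\[
(z_i - 2W/k)\, C + 2cW = k c z_i .
\]
This proves the claim.

Suppose that there is an assignable packing. It is full by \eqref{eq:accept}. Fillers accept no bundle containing an item of type $4$, so at most $r + 1 = b-1$ of its bundles contain such items, and each contains at most $C/b$ of them. The total is less than $C$, so it is $0$ by Lemma \ref{lem:full}(3). Thus the guard is the one agent who receives no bundle of the packing. Every number agent $i$ receives a copy of $Q$ or $S_0$ with at least $z_i$ marked items. The large items in $Q$ are all of type $1$, and those in $S_0$ are all of type $2$. Hence the numbers $z_i$ of the agents receiving $Q$ sum to at most $W$, and so do the remaining numbers. Both sums must equal $W$.

Conversely, suppose that the numbers split into two groups with sum $W$. Use the packing with $b \geq r$ copies of $Q$ and $a \geq r$ copies of $S_0$. Give each number agent $i$ a copy of $Q$ or of $S_0$, according to its group, with exactly $z_i \leq C$ marked items. Give the other $k - r = r+3$ bundles to the fillers. By \eqref{eq:accept}, this packing is assignable. Lemma \ref{lem:packing} completes the reduction.
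\end{proof}

\section{Existence of MMS Allocations}\label{sec:exist}

We now prove Theorem \ref{thm:exist}. Its special case for goods or chores with two utilities per agent is Zhang's Proposition \ref{prop:zhang}, and we claim only the extension. The signs cause no difficulty because we fix exactly how many items each agent takes from a common set $D$. The rounding step is the standard argument behind the Shapley--Folkman lemma.

\begin{proposition}\label{prop:two}
Suppose that there is a set $D \subseteq \mathcal{M}$ such that every utility function has the form
\[
u_i(B) = \beta_i\, |B \cap D| + \gamma_i\, |B \cap H_i|,
\]
where $\beta_i \in \mathbb{R}$, $\gamma_i \geq 0$, and either $H_i \subseteq D$ or $H_i \subseteq \mathcal{M} \setminus D$. Then $I$ admits an MMS allocation.
\end{proposition}

\begin{proof}
Let $m_i = |H_i|$, and order the agents so that $m_1 \leq \dots \leq m_n$. Let $\pi^i$ be an MMS partition of agent $i$. For variables $\lambda_{ij} \geq 0$, write
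\[
s_i = \sum_{j} \lambda_{ij}\, |\pi^i_j \cap D|, \qquad h_i = \sum_{j} \lambda_{ij}\, |\pi^i_j \cap H_i| .
\]
Consider the linear program that minimizes $\sum_{i : m_i > 0} h_i / m_i$ subject to $\sum_i s_i = |D|$ and $\sum_j \lambda_{ij} = 1$ for each $i$. Setting every $\lambda_{ij}$ to $1/n$ is feasible and has value at most $1$.

Take an optimal basic solution. It has at most $n+1$ non-zero variables, so all agents but at most one have a single non-zero variable. For these agents, $s_i$ and $h_i$ are integers. Since $\sum_i s_i = |D|$, every $s_i$ is an integer. By taking convex combinations,
\begin{equation}\label{eq:convex}
\beta_i s_i + \gamma_i h_i \geq u_i^{\MMS}(I),
\end{equation}
and $h_i \leq s_i$ whenever $H_i \subseteq D$. Also, $h_i = 0$ whenever $m_i = 0$. For each $j$, we have
\[
\sum_{i \leq j} h_i \leq m_j \sum_{i : m_i > 0} \frac{h_i}{m_i} \leq m_j .
\]
At most one term on the left is not an integer, so $\sum_{i \leq j} \lceil h_i \rceil \leq m_j$ as well.

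Hence, in the order $1, \dots, n$, each agent $i$ can take $\lceil h_i \rceil$ items of $H_i$ that are still available. After this, agent $i$ holds at most $s_i$ items of $D$. Distribute the rest of $D$ so that each agent $i$ holds exactly $s_i$ of its items, and distribute all other remaining items arbitrarily. Since $\gamma_i \geq 0$, \eqref{eq:convex} shows that every agent is satisfied.
\end{proof}

To reach this form, we follow Hsu's strategy \cite{hsu} of modifying the utility functions and then repairing the resulting allocation.

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let $E$ be the set of items that have negative utility to every agent. Define an instance $I'$ by $u_i'(o) = u_i(o)$ for $o \in E$, and $u_i'(o) = \max(u_i(o), 0)$ otherwise. Since $u_i' \geq u_i$, no MMS guarantee is smaller in $I'$ than in $I$.

Suppose that $I'$ has an MMS allocation. Whenever an agent $i$ holds an item $o \notin E$ with $u_i(o) < 0$, move $o$ to an agent $j$ with $u_j(o) \geq 0$. The utility of each agent in $I$ after these moves is at least its utility in $I'$ before them. So we obtain an MMS allocation of $I$. It remains to check that Proposition \ref{prop:two} applies to $I'$.

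First suppose that $E = \emptyset$. By hypothesis, an agent with two positive item utilities in $I$ has no others. Every other agent has at most one positive item utility. So each $u_i'$ takes at most two values on the items. Let $D = \mathcal{M}$, let $\beta_i$ be the smaller value and $\beta_i + \gamma_i$ the larger, and let $H_i$ be the set of items with the larger value. If there is only one value, take $\gamma_i = 0$ and $H_i = \emptyset$.

Now suppose that $E \neq \emptyset$, and let $D = E$. Every agent has a negative item utility. If agent $i$ also has a positive one, then it has exactly one negative utility $\beta_i$ and one positive utility $\gamma_i$. In this case, let $H_i \subseteq \mathcal{M} \setminus D$ be its set of positive items. Otherwise, $u_i'$ is zero outside $D$ and takes at most two values on $D$, and we choose $\beta_i$, $\gamma_i$ and $H_i \subseteq D$ from these values as before.
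\end{proof}

\section{Discussion}\label{sec:disc}

For $n \geq 8$, we have shown that two types of items guarantee an MMS allocation and three do not. For $3 \leq n \leq 7$, we have shown only that the first failure occurs at three or four types. The proof of Theorem \ref{thm:three} needs at least three copies of $P$, and it needs these to be fewer than half of the tight bundles. It therefore cannot be used with fewer than eight agents.

\begin{problem}
Does every instance with three types of items and at most seven agents admit an MMS allocation?
\end{problem}

Two natural classes of utility functions are covered by neither Theorem \ref{thm:three} nor Theorem \ref{thm:exist}. The first consists of goods with two positive utilities per agent together with zero. The second lies between the common pair of utilities treated by Feige \cite{feige22} and the four utilities in our example.

\begin{problem}
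Does an MMS allocation always exist if each agent $i$ has item utilities in $\{0, a_i, b_i\}$ with $a_i, b_i > 0$? Does one always exist if all item utilities come from a common set of three numbers?
\end{problem}

Our constructions leave the complexity of the existence problem open for three, four and five types. Also, in our counterexamples for goods and for chores, an agent falls short by only a tiny fraction of its MMS guarantee. We have not tried to find the best approximation factor for a given number of types.

\appendix

\section{An Example}\label{app}

The following goods instance is that of Theorem \ref{thm:three} with $n = 8$, $a = 3$, $q = 9$ and $K = 1000$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & type 1 & type 2 & type 3 \\
\midrule
number of copies & $36$ & $21$ & $64$ \\
weight & $7$ & $9$ & $1$ \\
utility to agents $1, 2$ & $7000$ & $9000$ & $993$ \\
utility to agents $3, \dots, 8$ & $7000$ & $8998$ & $993$ \\
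\bottomrule
\end{tabular}
\end{center}
Agents $1$ and $2$ can secure $63000$ with four bundles $(9,0,0)$, three bundles $(0,7,0)$, and the bundle $(0,0,64)$. The other agents can secure $62987$ with seven bundles $(5,3,1)$ and the bundle $(1,0,57)$.

The total weight is $8 \cdot 63 + 1$, and a bundle of weight at most $62$ is worth at most $62000$. So an MMS allocation has seven bundles of weight $63$. Such a bundle is worth at most $62986$ if it has two or more items of type $3$, so it must be $(9,0,0)$, $(0,7,0)$ or $(5,3,1)$.

The bundle $(5,3,1)$ is worth only $62993$ to agents $1$ and $2$, so it is used $j \leq 6$ times. The items of types $1$ and $2$ in the eighth bundle have total weight $j$, which forces $j = 0$. Then $(0,7,0)$ is used three times. It is worth only $62986$ to agents $3, \dots, 8$, and one of them must receive it. Hence there is no MMS allocation.

\end{document}
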